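# LOCAL UNIQUENESS AND COMPUTATION OF NONLINEAR COMPOSITE QUANTILE REGRESSION WITH A DIVERGING NUMBER OF PARAMETERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a nonlinear model, the weighted composite quantile regression criterion is neither convex nor smooth, and its asymptotic theory concerns an unspecified local minimizer. We ask how large the number $p$ of parameters can be before that minimizer ceases to be well defined. We consider smooth models with i.i.d. errors, positive nonrandom weights, and a continuous covariate that interacts with every parameter. For bounded sub-Gaussian designs with $p^3/n\to0$, three properties hold with probability tending to one. A shrinking neighborhood of the truth contains exactly one stationary point. Successive linear programming converges to it from every start in the neighborhood, ultimately at a quadratic rate. It fits exactly as many observations as it has free parameters. Without the sub-Gaussian assumption, uniqueness and convergence hold within a sup-norm neighborhood if $p^3\log^2n/n\to0$. In this class the exponent is sharp: if $p^3/(n\log^2n)\to\infty$ and $p\le n^{0.49}$, an explicit model has at least $\exp(c\sqrt{p^3/n})$ consistent local minimizers with probability tending to one. The main tool is a growth bound for the unsmoothed sample criterion at its exact minimizer, valid at arbitrarily small distances.

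*Key words and phrases:* Alexandrov–Bakelman–Pucci method, elbow set, high dimensionality, local minimizer, quadratic growth, successive linear programming.

## 1. Introduction

Linear quantile regression is a linear program (Koenker and Bassett (1978)), and so is its composite version (Zou and Yuan (2008)). Every local minimizer is global, and a basic solution fits as many observations as there are parameters. The second property underlies the use of the number of zero residuals as degrees of freedom (Koenker, Ng, and Portnoy (1994) and Li and Zhu (2008)).

Jiang, Jiang, and Song (2012) developed weighted composite quantile regression (WCQR) for the model

$$y_i=f(x_i,\beta^*)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the dimension $p=p_n$ of $\beta^*$ satisfies $p^3/n\to0$. Their theorems concern the existence of a good local minimizer. They compute an estimate by successive linearization, following Osborne and Watson (1971) and Koenker and Park (1996), and they tune it by counting zero residuals. This practice treats the nonlinear problem as if it still had the geometry of a linear program. *For how many parameters is that true?* In particular, is the local minimizer of the theory unique, and does the algorithm find it?

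Asymptotic normality does not settle this, since distinct local minimizers can be far closer together than one standard error. For smooth losses, uniqueness can be proved from the sample Hessian (Mei, Bai, and Montanari (2018)) or by counting critical points (Montanari and Saeed (2026)). For nonsmooth losses, a benign population criterion need not give a benign sample criterion (Wang, Díaz, and Jiang (2026)).

The classical convergence theorems for successive linearization assume a sharp minimum (Jittorntrum and Osborne (1980) and Burke and Ferris (1995)). Duchi and Ruan (2019) and Charisopoulos et al. (2021) verified sharpness in recovery problems where most observations are noiseless. With noise in every observation, the latter authors obtained convergence up to a tolerance set by the noise. Drusvyatskiy, Ioffe, and Lewis (2016) showed that generic linear perturbations of semi-algebraic problems produce quadratic growth, but their result gives no growth constant.

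We give a quantitative answer. The sample criterion grows quadratically around its exact minimizer, with a constant of order nearly $n/p$. Linearizing $f$ causes a quadratic error with a constant of order nearly $\sqrt{np}$. The ratio is $\sqrt{p^3/n}$. When it is small, the geometry of a linear program survives. When it is large, an example shows that this geometry can fail badly. We know of no earlier result establishing uniqueness, or convergence to the exact estimator, for unsmoothed nonlinear quantile regression with a diverging number of parameters.

The growth bound adapts the contact-set argument of Alexandrov, Bakelman, and Pucci from elliptic equations (Caffarelli and Cabré (1995) and Savin (2007)). We apply it to the minimum of the criterion as a function of the covariates, so no artificial perturbation is needed. The idea that randomness isolates an optimum also appears in Mulmuley, Vazirani, and Vazirani (1987). The passage from growth and approximation to convergence follows the pattern in Charisopoulos et al. (2021).

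Section 2 treats uniqueness and the zero residuals, Section 3 the algorithm, and Section 4 the example. Conditions and proofs are in the Appendix.

## 2. Local Geometry of Weighted Composite Quantile Regression

Fix levels $0<\tau_1<\dots<\tau_K<1$ and weights $\omega_k>0$. We exclude negative weights because they make the criterion unbounded below in an intercept. We assume that no $n\tau_k$ is an integer, so that sample quantiles are unique. Put $\psi_\tau(u)=\tau-1(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. For $\theta=(\beta,b)\in\mathbb R^{p+K}$, let

$$Q(\theta)=\sum_{k=1}^K\omega_k\sum_{i=1}^n\rho_{\tau_k}\{y_i-f(x_i,\beta)-b_k\}+\sum_{j=1}^p\lambda_j|\beta_j|.\tag{2.1}$$

The $\lambda_j\ge0$ are nonrandom and may all be zero.

Let $Q(\theta;\alpha)$ be the convex, piecewise linear function obtained on replacing $f(x_i,\beta)$ by $f(x_i,\alpha)+\nabla f(x_i,\alpha)'(\beta-\alpha)$. Write $b_k^*$ for the $\tau_k$-quantile of the error, and $\theta^*=(\beta^*,b^*)$.

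We work on a neighborhood $\Theta=B\times D$ of radius $r=r_n$, where $D=\prod_k[b_k^*-r,b_k^*+r]$. The set $B$ is either a Euclidean ball, for sub-Gaussian designs (Condition (N1)), or a sup-norm neighborhood, for general bounded designs (Condition (N2)). Conditions (C1)–(C3) require a regular error density, a smooth $f$, and a continuous covariate that interacts with every parameter.

Let $\hat\theta=(\hat\beta,\hat b)$ minimize $Q$ over $\Theta$, and put

$$\delta_n=r^2\sqrt{np}.$$

At the statistical radius $r=\sqrt{p/n}$, this equals $\sqrt{p^3/n}$.

### 2.1. Growth and uniqueness

**Theorem 1** (Growth). *Assume (C1)–(C3), and (N1) or (N2). For every $\gamma>0$, with probability at least $1-C\gamma r\sqrt{p/n}-o(1)$,*

$$Q(\theta)-Q(\hat\theta)\ge\gamma\|\beta-\hat\beta\|^2\quad\text{for all }\theta\in\Theta.\tag{2.2}$$

*The constant $C$ and the $o(1)$ term do not depend on $\gamma$ or on the $\lambda_j$.*

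There is no additive remainder in (2.2). Under (N1), any $\gamma=o(n/p)$ is allowed if $r/\sqrt{p/n}$ diverges slowly enough.

Call $\theta=(\beta,b)\in\Theta$ *stationary* if it minimizes $Q(\cdot\,;\beta)$ over $\Theta$. Every local minimizer is stationary, because $Q(\cdot\,;\beta)$ is convex and agrees with $Q$ to first order at $\theta$.

**Theorem 2** (Uniqueness). *Under the conditions of Theorem 1, if $\delta_n\to0$, then with probability tending to one $\hat\theta$ is the only stationary point in $\Theta$.*

### 2.2. The elbow set

Let $\mathcal E(\theta)=\{(i,k):y_i=f(x_i,\beta)+b_k\}$ be the elbow set. Let $s(\theta)$ count the coefficients $\beta_j$ that are nonzero or unpenalized, and define the *defect*

$$d(\theta)=K+s(\theta)-|\mathcal E(\theta)|.$$

Let $\hat d$ be the largest defect of a minimizer lying in the interior of $\Theta$, with $\hat d=0$ if there is none.

**Theorem 3** (Exact fit). *Under the conditions of Theorem 1, $\hat d\ge0$ almost surely and $\hat d=O_p(\delta_n)$. In particular, if $\delta_n\to0$, then $P(\hat d=0)\to1$.*

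The bound $O_p(\delta_n)$ also applies when $\delta_n$ diverges. It then limits the error in using the elbow count as the model dimension.

## 3. Convergence of the Algorithm

Given $\theta^{(t)}\in\Theta$, consider the following iteration.

(1) Let $\theta^+$ be any minimizer of $Q(\cdot\,;\beta^{(t)})$ over $\Theta$.

(2) Let $\theta^{(t+1)}$ be any point of $\Theta$ with $Q(\theta^{(t+1)})\le Q(\theta^+)$.

Step (2) covers both the full step and the line search of Osborne and Watson (1971).

**Theorem 4** (Convergence). *Under the conditions of Theorem 2, with probability tending to one, every such sequence converges to $\hat\theta$ and satisfies*

$$\|\beta^{(t+1)}-\hat\beta\|\le\tfrac12\|\beta^{(t)}-\hat\beta\|.$$

*If $\hat\theta$ is interior, then also $\|\theta^{(t+1)}-\hat\theta\|\le R\|\beta^{(t)}-\hat\beta\|^2$, where $R<\infty$ depends only on the data.*

For sub-Gaussian designs, the constraint to $\Theta$ can be removed from step (1).

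**Corollary 1.** *Suppose $p^3/n\to0$, and choose $r$ with $\sqrt{p/n}\ll r\ll(np)^{-1/4}$. Assume (C1)–(C3), (N1), and*

$$\sum_{j:\beta_j^*\ne0}\lambda_j^2=O(np).\tag{3.1}$$

*Then $\|\hat\theta-\theta^*\|=O_p(\sqrt{p/n})$ and, with probability tending to one:*

(i) *$\hat\theta$ is interior and is the only stationary point in $\Theta$;*

(ii) *$|\mathcal E(\hat\theta)|=K+s(\hat\theta)$;*

(iii) *both bounds of Theorem 4 hold with the minimization in step (1) taken over all of $\mathbb R^{p+K}$.*

Thus any two $\sqrt{n/p}$-consistent sequences of local minimizers coincide with probability tending to one, and the algorithm converges to them from any start with that accuracy.

**Remark 1.** Weights $\omega_k$ or $\lambda_j$ estimated from the same sample are not covered. However, a SCAD estimator with the correct support, whose nonzero coefficients lie in the flat part of the penalty, is a local minimizer of the unpenalized criterion for the true submodel. Corollary 1 can be applied to that submodel.

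## 4. A Model with Many Local Minimizers

Let $J=0$ with probability $1/2$, and otherwise let $J$ be uniform on $\{1,\dots,p\}$. Let $\xi$ be uniform on $[-2,-1]\cup[1,2]$ and let $\zeta$ be a random sign, all independent. Take

$$f(x,\beta)=\xi u_J+\tfrac12\zeta u_J^2,\qquad u_0=0,\quad u_j=\sqrt p\,\beta_j,\quad\beta^*=0,\tag{4.1}$$

with no penalty. There are $p$ strata, each with one parameter, and a control group.

Put $r=A\sqrt{p\log n/n}$, where $A$ is a large constant, and $B=\{\beta:\max_j|u_j|\le r\}$. Conditions (C2), (C3), and (N2) hold.

**Theorem 5** (Threshold). *Consider (4.1) with any fixed levels and positive weights, and any error distribution satisfying (C1). The following hold with probability tending to one.*

(i) *If $p^3\log^2n/n\to0$, then $\hat\theta$ is interior, is the only stationary point in $\Theta$, and has defect zero.*

(ii) *If $p^3/(n\log^2n)\to\infty$ and $p\le n^{0.49}$, then $\hat\theta$ is interior and $d(\hat\theta)\ge c\sqrt{p^3/n}$. Moreover, $Q$ has at least $\exp(c\sqrt{p^3/n})$ interior local minimizers, all within $O_p(\sqrt{p/n})$ of $\theta^*$.*

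Hence, under (N2), both the dimension condition in Theorem 2 and the rate in Theorem 3 are sharp up to logarithms.

**Remark 2.** If $p$ is a power of two, rotate $\beta$ by a normalized Hadamard matrix. Every entry of the Hessian of (4.1) then lies in $\{0,\pm1\}$, and the model satisfies Conditions $(B_1)$–$(B_2)$ of Jiang, Jiang, and Song (2012). They adopted $p^3/n\to0$ partly for convenience. For uniqueness of the local minimizer under their conditions, it cannot be relaxed by more than a logarithmic factor.

**Remark 3.** The design in (4.1) is not uniformly sub-Gaussian. We do not determine whether the exponent in Corollary 1 can be improved under (N1). All results concern $\Theta$ and do not exclude distant local minimizers.

## Appendix. Conditions and Proofs of Theorems

### A.1. Regularity conditions

The pairs $(x_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $x_i$. The positive constants $c,C$ do not depend on $n$, and $n$ is taken sufficiently large. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

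(i) *Condition on the errors.*

**(C1)** The errors have a fixed density $g$ that is positive and continuous at each $b_k^*$.

(ii) *Conditions on the regression function.*

**(C2)** We can write $x=(z,w)$, where $z\sim N(0,1)$ is independent of $w$. There are matrices $M(w)\succeq0$ with $\|M(w)\|\le Cp$ and $\|EM(w)\|\le C$. Put $|v|_w=\{v'M(w)v\}^{1/2}$. For each $F\in\{f,(1+|z|)\partial_zf,\partial_z^2f\}$, the first three derivatives in $\beta$ are continuous in $(z,\beta)$ and satisfy

$$|D_\beta^jF[v_1,\dots,v_j]|\le C|v_1|_w\cdots|v_j|_w,\qquad\beta\in B,\quad j=1,2,3.$$

**(C3)** $\operatorname{Var}\{\nabla f(x,\beta^*)\}\succeq cI_p$ and $E\nu\nu'\succeq cI_p$, where $\nu=\partial_z\nabla f(x,\beta^*)$.

(iii) *Conditions on the neighborhood.*

**(N1)** $E\exp(c|v|_w^2)\le2$ for all unit vectors $v$, and $B=\{\beta:\|\beta-\beta^*\|\le r\}$, with $nr^2/p\to\infty$ and $pr^2\to0$.

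**(N2)** $B=\{\beta:\|\beta-\beta^*\|\le r,\ \sup_w|\beta-\beta^*|_w\le r\}$, with $\sqrt{p\log n/n}\le r\to0$.

In both cases, $p\log n=o(n)$ and $\bar r:=\sup_{\beta\in B,w}|\beta-\beta^*|_w\to0$.

The variable $z$ may be a transformed covariate. For example, take the exponential model $f=\beta_0\exp(\sum_{j\ge1}\beta_jX_j)$, with independent $X_j$ uniform on $[-1,1]$ and $X_1=2\Phi(z)-1$. Suppose that $\|\beta^*\|_1$ is bounded and that $|\beta_0^*|$ and $|\beta_1^*|$ are bounded away from zero. Then (C2) and (N1) hold with $|v|_w^2=v_0^2+v_1^2+(\sum_{j\ge2}v_jX_j)^2$. Condition (C3) follows by conditioning on $w$, because $1$, $e^{\beta_1^*X_1}$, and $X_1e^{\beta_1^*X_1}$ are linearly independent.

For (4.1), write $\xi=\pm\{1+\Phi(z)\}$, include the sign in $w$, and take $|v|_w=\sqrt p\,|v_J|$ with $v_0=0$.

### A.2. Proofs of Theorems

We use the following standard bounds. In the first two, the $X_i$ are independent symmetric $p\times p$ matrices with $\|X_i\|\le R$ and $p\le n$ (Tropp (2015)).

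- *Matrix Chernoff.* If $X_i\succeq0$, then $\|\sum X_i\|\le C(\|\sum EX_i\|+R\log n)$, both in expectation and with probability at least $1-1/n$. If also $\sum EX_i\succeq aI_p$, then $\sum X_i\succeq(a/2)I_p$ with probability at least $1-pe^{-a/(8R)}$.
- *Matrix Bernstein.* If $EX_i=0$, then $\|\sum X_i\|\le C(\|\sum EX_i^2\|^{1/2}\sqrt{\log n}+R\log n)$ with probability at least $1-1/n$.
- *Dudley's bound* (Vershynin (2018, Section 8.1)). Suppose a process on a subset of a ball of radius $s$ in $\mathbb R^q$ vanishes at one point and has increments of sub-Gaussian norm at most $\sigma$ times the distance. Then its supremum has sub-Gaussian norm at most $C\sigma s\sqrt q$.

In the first lemma, dots denote derivatives in $z_i$.

**Lemma A.1.** *Let $\Theta$ be compact, let $z=(z_i)_{i\in I}$ be a finite standard normal vector, and let*

$$q(\theta,z)=q_0(\theta)+\sum_{i\in I}\ell_i(\theta,z_i).$$

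*Suppose that $q_0,\ell_i,\dot\ell_i,\ddot\ell_i$ are bounded and continuous, with $|\ddot\ell_i|\le\mu$. Put $S=\max\{0,\sup_\theta\sum_i(\ddot\ell_i-z_i\dot\ell_i)\}$. Outside an event of probability at most $Ee^{S/\mu}-1$, every minimizer $\hat\theta$ of $q(\cdot,z)$ satisfies*

$$q(\theta,z)-q(\hat\theta,z)\ge\frac1{4\mu}\sum_i\{\dot\ell_i(\theta,z_i)-\dot\ell_i(\hat\theta,z_i)\}^2\quad\text{for all }\theta.$$

**Proof.** Put $U_\theta(z)=q(\theta,z)+\mu\|z\|^2/2$ and $U=\min_\theta U_\theta$. Let $\Gamma$ be the convex envelope of $U$. Since $\nabla^2U_\theta\preceq2\mu I$,

$$U(z+h)+U(z-h)\le2U(z)+2\mu\|h\|^2.$$

This inequality passes to $\Gamma$ on shifting every point of a convex combination by $\pm h$. Thus the convex function $\Gamma$ has a Lipschitz gradient.

Let $\mathcal C=\{\Gamma=U\}$ and $Y=\nabla\Gamma/\mu$. For any $y$, the function $U(z)-\mu y'z$ attains its minimum. The minimizer belongs to $\mathcal C$ and has $Y(z)=y$. Hence $Y$ maps $\mathcal C$ onto $\mathbb R^I$.

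At $z\in\mathcal C$, the function $U_{\hat\theta}$ touches $\Gamma$ from above. Therefore $Y_i(z)=z_i+\dot\ell_i/\mu$ and, almost everywhere on $\mathcal C$,

$$0\preceq DY\preceq\operatorname{diag}(1+\ddot\ell_i/\mu),$$

where the $\ell_i$ are evaluated at $\hat\theta$. With $\varphi$ the density of $z$, it follows that $\varphi(Y)\det DY\le\varphi(z)e^{S/\mu}$. The area formula and $S\ge0$ give

$$1\le\int_{\mathcal C}\varphi(Y)\det DY\,dz\le E(1_{\mathcal C}e^{S/\mu})\le Ee^{S/\mu}-P(\mathcal C^c).$$

Finally, for $z\in\mathcal C$ and any $\theta$ and $h$,

$$U_\theta(z)+\nabla U_\theta(z)'h+\mu\|h\|^2\ge\Gamma(z+h)\ge U_{\hat\theta}(z)+\nabla U_{\hat\theta}(z)'h.$$

Take $h=\{\nabla U_{\hat\theta}(z)-\nabla U_\theta(z)\}/(2\mu)$. ∎

Fix $\Delta>0$ so that the intervals $[b_k^*-2\Delta,b_k^*+2\Delta]$ are disjoint and $c\le g\le C$ on them. Write

$$I=\{i:\varepsilon_i>b_K^*+\Delta\},\qquad\bar\psi=\sum_k\omega_k\tau_k,\qquad M_i=M(w_i),\qquad|v|_i=|v|_{w_i}.$$

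**Proof of Theorem 1.** Condition on all $(w_i,\varepsilon_i)$ and on the $z_i$ with $i\notin I$. For $i\in I$, all residuals are positive throughout $\Theta$, whatever the value of $z_i$. Thus $Q$ has the form in Lemma A.1, with

$$\ell_i(\beta,z_i)=-\bar\psi\{f(z_i,w_i,\beta)-f(z_i,w_i,\beta^*)\}.$$

The functions $\ell_i,\dot\ell_i,\ddot\ell_i$ are bounded by $C\bar r$.

By (C2), $\|\nu_i\|^2\le Cp$. The matrix Chernoff bounds therefore show that, with unconditional probability tending to one,

$$\Big\|\sum_{i=1}^nM_i\Big\|\le Cn,\qquad\sum_{i\in I}\nu_i\nu_i'\succeq cnI_p.\tag{A.1}$$

For $\alpha,\beta\in B$, (C2) gives

$$|\partial_zf(x_i,\beta)-\partial_zf(x_i,\alpha)-\nu_i'(\beta-\alpha)|\le C\bar r|\beta-\alpha|_i.$$

Since $\bar r\to0$, (A.1) implies

$$\sum_{i\in I}\{\dot\ell_i(\beta,z_i)-\dot\ell_i(\alpha,z_i)\}^2\ge c_1n\|\beta-\alpha\|^2.\tag{A.2}$$

The first event in (A.1) depends only on the conditioning variables, and we work on it. Each $\ddot\ell_i-z_i\dot\ell_i$ has mean zero by Gaussian integration by parts. It vanishes at $\beta^*$ and has increments bounded by $C|\beta-\alpha|_i$. Hoeffding's inequality and Dudley's bound give the conditional sub-Gaussian bound

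$$\|S\|_{\psi_2}\le Cr\sqrt{np}.\tag{A.3}$$

Take $\mu=c_1n/(4\gamma)$. We may assume $\mu\ge r\sqrt{np}$, since otherwise the claim is trivial for large $C$. Then $\mu\ge1\ge|\ddot\ell_i|$, and (A.3) yields

$$Ee^{S/\mu}-1\le Cr\sqrt{np}/\mu\le C\gamma r\sqrt{p/n}.$$

Lemma A.1 and (A.2) complete the proof. ∎

**Lemma A.2.** *Under the conditions of Theorem 1, there is a constant $C_0$ such that, with $\Lambda=C_0nr$ and with probability tending to one,*

$$|Q(\theta)-Q(\theta;\alpha)|\le\Lambda\|\beta-\alpha\|^2\quad\text{for all }\theta\in\Theta,\ \alpha\in B.\tag{A.4}$$

**Proof.** Put $h=\beta-\alpha$, $H_i=\nabla^2f(x_i,\beta^*)$, and

$$e_i=f(x_i,\beta)-f(x_i,\alpha)-\nabla f(x_i,\alpha)'h,\qquad t_i=|\beta-\beta^*|_i+|\alpha-\beta^*|_i.$$

By (C2), $|e_i|\le C|h|_i^2$ and $|e_i-h'H_ih/2|\le Ct_i|h|_i^2$.

Integrating $\psi_{\tau_k}$ between the linearized and the actual residual gives $Q(\theta)-Q(\theta;\alpha)=-\sum_i\bar a_ie_i$, with bounded $\bar a_i$. Moreover, $\bar a_i$ equals $a_i^*=\sum_k\omega_k\psi_{\tau_k}(\varepsilon_i-b_k^*)$ unless $\min_k|\varepsilon_i-b_k^*|\le r+Ct_i$. Hence

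$$|Q(\theta)-Q(\theta;\alpha)|\le\|h\|^2\Big\{\Big\|\sum_ia_i^*H_i\Big\|+C\sup_{\beta\in B}\Big\|\sum_i\chi_i(\beta)M_i\Big\|\Big\},$$

where

$$\chi_i(\beta)=r+|\beta-\beta^*|_i+1\big\{\min_k|\varepsilon_i-b_k^*|\le C(r+|\beta-\beta^*|_i)\big\}.$$

The $a_i^*$ are centered and independent of the covariates. We show that both matrix norms are at most $Cnr$ with probability tending to one.

*Under (N2).* We have $\|H_i\|\le Cp$ and $H_i^2\preceq CpM_i$. The matrix Bernstein bound makes the first norm at most $C(\sqrt{np\log n}+p\log n)\le Cnr$. Also

$$\chi_i(\beta)\le2r+1\{\min_k|\varepsilon_i-b_k^*|\le Cr\},$$

which does not involve $\beta$. The matrix Chernoff bound makes the second norm at most $C(nr+p\log n)\le Cnr$.

*Under (N1).* For a unit vector $v$, the variables $a_i^*v'H_iv$ are uniformly sub-exponential. Their sum exceeds $nr$ in absolute value with probability at most $2e^{-cnr^2}$. A $1/4$-net of the sphere with at most $9^p$ points now handles the first norm.

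For the second norm, take an $r/\sqrt{Cp}$-net of $B$. Passing to the net changes $|\beta-\beta^*|_i$ by at most $r$, which only changes the constants in $\chi_i$. For fixed $\beta$, we have $\chi_i\le2$ and $E(\chi_i\mid w_i)\le C(r+|\beta-\beta^*|_i)$. For a small constant $s>0$ and unit $v$, convexity and the Cauchy–Schwarz inequality give

$$Ee^{s\chi_i|v|_i^2}-1\le E\big(\chi_ie^{2s|v|_i^2}\big)\le Cr.$$

So $\sum_i\chi_i|v|_i^2\le C(nr+t)$ with probability at least $1-e^{-t}$. A union bound over both nets requires $t=Cp\log n$. This is $o(nr)$, since (N1) implies $p^2=o(n)$ and $nr\ge\sqrt{np}$. ∎

**Proofs of Theorems 2 and 4.** Take $\gamma=14\Lambda$. Then $\gamma r\sqrt{p/n}=14C_0\delta_n\to0$, so we may assume (2.2) and (A.4).

By (2.2), $\hat\beta$ is unique. Given $\beta$, the slope of $Q$ in $b_k$ lies in $\omega_k(\mathbb Z-n\tau_k)$ and never vanishes. The minimizing intercepts are therefore unique as well.

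Let $\theta^+$ minimize $Q(\cdot\,;\alpha)$ over $\Theta$. Put $e=\|\alpha-\hat\beta\|$ and $e_+=\|\beta^+-\hat\beta\|$. Use $Q(\theta^+;\alpha)\le Q(\hat\theta;\alpha)$ and apply (A.4) twice to get

$$14\Lambda e_+^2\le Q(\theta^+)-Q(\hat\theta)\le\Lambda e^2+\Lambda\|\beta^+-\alpha\|^2\le3\Lambda e^2+2\Lambda e_+^2.$$

Thus $e_+\le e/2$ and

$$Q(\theta^+)-Q(\hat\theta)\le\tfrac72\Lambda e^2.\tag{A.5}$$

At a stationary point we may take $\beta^+=\alpha$, which forces $e=0$. This proves Theorem 2.

By (2.2) and (A.5), any $\theta\in\Theta$ with $Q(\theta)\le Q(\theta^+)$ has $\|\beta-\hat\beta\|\le e/2$. Along the iteration, $Q$ therefore tends to its minimum. Compactness and uniqueness give $\theta^{(t)}\to\hat\theta$.

Now suppose that $\hat\theta$ is interior. By (2.2) and (A.4), it is the unique minimizer of the convex, piecewise linear function $Q(\cdot\,;\hat\beta)$. Consequently, for some $\kappa>0$ and all $\theta\in\Theta$,

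$$\kappa\|\theta-\hat\theta\|\le Q(\theta;\hat\beta)-Q(\hat\theta)\le2\{Q(\theta)-Q(\hat\theta)\}.$$

With (A.5), this gives the quadratic bound with $R=7\Lambda/\kappa$. ∎

**Proof of Theorem 3.** The intercepts in $D$ are distinct, so an observation belongs to at most one elbow pair. Condition on the covariates. Suppose that $q+1$ specified residuals involve only $q$ free parameters. They can vanish together only if the corresponding errors lie in a Lipschitz image of a subset of $\mathbb R^q$, which is a null set. A finite union of such sets shows that, almost surely, $d(\theta)\ge0$ for all $\theta\in\Theta$.

Let $\mathcal G$ be the event on which (A.1) and (A.4) hold. On $\mathcal G$, let $\hat\theta$ be an interior minimizer with defect $\hat d$. Let $\mathcal H$ consist of the directions $h=(h_\beta,h_b)$ that keep the linearized elbow residuals and the vanishing penalized coefficients at zero. Then $\dim\mathcal H\ge\hat d$.

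Along $\mathcal H$, the function $Q(\cdot\,;\hat\beta)$ is locally affine and minimal at $\hat\theta$, so it is locally constant. Therefore

$$Q(\hat\theta+h)\le Q(\hat\theta)+\Lambda\|h_\beta\|^2\quad\text{for small }h\in\mathcal H.\tag{A.6}$$

Uniqueness of the intercepts makes $h\mapsto h_\beta$ injective on $\mathcal H$. Let $P$ be the orthogonal projection onto its image, so that $\operatorname{rank}P\ge\hat d$.

Condition as in the proof of Theorem 1, and let $V(z)=\min_\Theta Q$. This function is bounded and Lipschitz. Almost everywhere, $\partial_iV=\dot\ell_i(\hat\beta,z_i)$ for every minimizer. With $\mathbf e_i$ the $i$th coordinate vector, put

$$V_{ii}=\limsup_{t\downarrow0}t^{-2}\{V(z+t\mathbf e_i)+V(z-t\mathbf e_i)-2V(z)\}.$$

Evaluating the perturbed criteria at $\hat\theta$ shows that $V_{ii}\le\ddot\ell_i(\hat\beta,z_i)$ always.

When (A.6) holds we can do better. Let $v_i=\nabla_\beta\dot\ell_i(\hat\beta,z_i)$. Evaluate the criterion for $z\pm t\mathbf e_i$ at $\hat\theta+h$, where $h\in\mathcal H$ has $h_\beta=\mp tPv_i/(2\Lambda)$. Taylor's formula gives

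$$V_{ii}\le\ddot\ell_i(\hat\beta,z_i)-\|Pv_i\|^2/(2\Lambda).$$

By (A.2), $\sum_{i\in I}v_iv_i'\succeq c_1nI_p$. Hence, almost everywhere,

$$\sum_{i\in I}(V_{ii}-z_i\partial_iV)\le S-\frac{c_1n}{2\Lambda}\hat d\,1_{\mathcal G}.$$

The difference quotients defining $V_{ii}$ are bounded above. The reverse Fatou lemma and integration by parts therefore give

$$EV_{ii}\ge E\{(z_i^2-1)V\}=E(z_i\partial_iV).$$

Using (A.3), we obtain $E(\hat d\,1_{\mathcal G})\le C\Lambda r\sqrt{np}/n\le C\delta_n$. Since $P(\mathcal G)\to1$, the theorem follows. ∎

**Lemma A.3.** *Under the conditions of Theorem 1 and (3.1), for any nonrandom $t_n\ge0$,*

$$\sup\{\|\theta-\theta^*\|:\theta\in\Theta,\ Q(\theta)\le Q(\theta^*)+t_n\}=O_p\big(\sqrt{(p+t_n)/n}\big).$$

**Proof.** Put $s_k=b_k-b_k^*+f(x,\beta)-f(x,\beta^*)$, which tends to zero uniformly on $\Theta$. By (C1), the expected excess check loss at level $k$ is at least $cEs_k^2$.

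The error in linearizing $s_k$ is at most $C\bar r|\beta-\beta^*|_w$, and $\|E\nabla f(x,\beta^*)\|\le C$. So (C3) gives $\sum_kEs_k^2\ge c\|\theta-\theta^*\|^2$. With (3.1),

$$E\{Q(\theta)-Q(\theta^*)\}\ge cn\|\theta-\theta^*\|^2-C\sqrt{np}\,\|\theta-\theta^*\|.$$

The loss of observation $i$ is Lipschitz in $|\beta|_i+\|b\|$, and $E\|\sum M_i\|\le Cn$. By symmetrization and Dudley's bound, the centered process $Q(\theta)-Q(\theta^*)$ has expected absolute supremum at most $Cs\sqrt{np}$ over $\|\theta-\theta^*\|\le s$. Apply Markov's inequality on the shells with $s=2^l\sqrt{(p+t_n)/n}$, and sum over large $l$. ∎

**Proof of Corollary 1.** Lemma A.3 gives $\|\hat\theta-\theta^*\|=O_p(\sqrt{p/n})=o_p(r)$. Thus $\hat\theta$ is interior, and Theorems 2–4 apply.

By (A.5), every $\theta^+$ satisfies $Q(\theta^+)\le Q(\theta^*)+Cnr^3$. Lemma A.3 places all these points within $o_p(r)$ of $\theta^*$, so they are interior too. By convexity, the constrained and unconstrained linearized problems have the same solutions. ∎

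**Proof of Theorem 5.** Put $m=n/(2p)$. Condition on the labels $J_i$. We may assume that every stratum size $m_j$ lies in $[m/2,2m]$ and that there are at least $n/4$ controls. The strata are then independent.

Let $L_j(u,b)$ be the contribution of stratum $j$ to $Q$, and put

$$a_i(u,b)=\sum_k\omega_k\psi_{\tau_k}(\varepsilon_i-b_k-\xi_iu-\zeta_iu^2/2).$$

As a function of $u$, $L_j$ is piecewise quadratic. At each kink its slope increases by at least $\min_k\omega_k/2$. On the *cells* between kinks, with sums taken over the stratum,

$$L_j'=-\sum_ia_i(\xi_i+\zeta_iu),\qquad L_j''=-\sum_ia_i\zeta_i.$$

We use these formulas to define $L_j'$ and $L_j''$ everywhere.

*Step 1: preliminary bounds.* The summands belong to fixed bounded classes built from indicators of half-spaces in $(\varepsilon,\xi,\zeta)$. These classes are Donsker, and their centered sums have expected supremum $O(\sqrt m)$ (van der Vaart and Wellner (1996, Theorems 2.5.2 and 2.14.1)). Since $E\xi=E\zeta=0$, (C1) gives, uniformly on $[-r,r]\times D$,

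$$EL_j'=m_ju\Big\{\tfrac73\sum_k\omega_kg(b_k^*)+o(1)\Big\},\qquad EL_j''=O(mu^2)=o(\sqrt m).\tag{A.7}$$

By the bounded differences inequality, $\sup|L_j'-EL_j'|\le C\sqrt{m\log n}$ for all $j$ with probability tending to one, where $C$ does not depend on $A$. At $u=\pm r$, at most $K$ residuals vanish, so the one-sided slopes differ from $L_j'$ by $O(1)$.

For large $A$, the slopes are therefore positive at $r$ and negative at $-r$, for all $j$ and all $b\in D$. No local minimizer has $|u_j|=r$. Lemma A.3 shows that $\hat b$ is interior to $D$. Since $\delta_n=A^2\sqrt{p^3/n}\log n$, part (i) follows from Theorems 2 and 3.

*Step 2: one stratum.* Let $\varrho=\log^2n/m$, and let $\eta>0$ be a small constant. For $\sigma=\pm1$ and $b^0\in D$, call stratum $j$ *$\sigma$-critical at $b^0$* if:

(a) $\sqrt m\le\sigma L_j''\le2\sqrt m$ throughout $[-r,r]\times D$;

(b) for every $b\in D$, every cell in $[-r,r]$ has length at most $\varrho$;

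(c) there is a point $|u_j^0|\le m^{-1/2}$ such that $L_j'(u_j^0,b^0)=0$ and all residuals of the stratum at $(u_j^0,b^0)$ exceed $\eta/m$ in absolute value.

We show that this has probability at least $c/\sqrt m$, uniformly in $j$ and $b^0$.

By (A.7) and asymptotic equicontinuity, $L_j''(u,b)=-\sum a_i^*\zeta_i+o_p(\sqrt m)$ uniformly. The central limit theorem gives (a) with probability at least some $c_0>0$.

Property (b) has probability tending to one. Indeed, for fixed $b_1$, a fixed interval of length $\varrho/4$ contains no kink with probability at most $e^{-cm\varrho}$. Take a union bound over such intervals covering $[-r,r]$ and over a grid of $b_1$ with mesh $1/m$. Moving $b_1$ by $1/m$ moves a kink by at most $2/m=o(\varrho)$.

Under (a) and (b), the slope varies by at most $2\sqrt m\varrho=o(1)$ on a cell, while its jumps are bounded below. Hence

$$\text{every slope on a cell exceeds every slope on the cells to its left.}\tag{A.8}$$

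Let $I_j$ be the part of $I$ in stratum $j$. Write

$$L_j'(u,b^0)=T(u)-t,\qquad t=\bar\psi\sum_{i\in I_j}\xi_i.$$

Let $\mathcal U$ be the set of $|u|\le m^{-1/2}$ at which all residuals exceed $\eta/m$ in absolute value. A fixed $u$ in this interval is excluded with probability at most $C\eta$. Choose $\eta$ small and $C_1$ large. By Markov's inequality and Step 1, with probability at least $c_0/2$ we have (a), (b), and

$$\operatorname{Leb}(\mathcal U)\ge m^{-1/2},\qquad\sup_{\mathcal U}|T|\le C_1\sqrt m,\qquad|I_j|\ge cm.$$

Neither this event, nor $T$, nor $\mathcal U$ depends on $(\xi_i)_{i\in I_j}$. On the event, (a) and (A.8) make $T$ injective on $\mathcal U$, so

$$\operatorname{Leb}\{T(\mathcal U)\}=\int_{\mathcal U}|L_j''|\,du\ge1.$$

Standardized sums of i.i.d. variables with a bounded density and finite variance have densities converging uniformly to the normal density (Feller (1971, Section XV.5)). The conditional density of $t$ is therefore at least $c/\sqrt m$ on $[-C_1\sqrt m,C_1\sqrt m]$. Thus $t\in T(\mathcal U)$, which is (c), has conditional probability at least $c/\sqrt m$.

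*Step 3: the defect.* Choose a grid of at most $n^K$ points of $D$ such that every $b\in D$ is within sup-distance $\eta/(2m)$ of the grid. Let $N=\lceil c_2p/\sqrt m\rceil$, with $c_2>0$ small. By Step 2 and the Chernoff bound, every grid point has at least $N$ critical strata of each sign, except with probability at most

$$2n^K\exp(-cp/\sqrt m).$$

This tends to zero, because $p/\sqrt m=\sqrt{2p^3/n}\gg\log n$.

Let $b^0$ be a grid point nearest to $\hat b$. In a critical stratum, the residual signs at $u_j^0$ do not change while $\|b-b^0\|_\infty\le\eta/m$. For all such $b$, the point $u_j^0$ lies inside a cell and has slope zero.

If $\sigma=1$, then $L_j(\cdot,\hat b)$ is strictly convex. Hence $\hat u_j=u_j^0$, and the stratum has no zero residual. The elbow equations thus involve at most $p+K-N$ parameters. The null-set argument in the proof of Theorem 3 gives $d(\hat\theta)\ge N$.

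*Step 4: stability of the intercepts.* Put $\epsilon_n=N\sqrt m\varrho^2$. Since $p\le n^{0.49}$, we have $\epsilon_n=o(1/m)$. We claim that

$$\sup\{\|b-\hat b\|:\theta\in\Theta,\ Q(\theta)\le Q(\hat\theta)+\epsilon_n\}=o_p(1/m).\tag{A.9}$$

Fix $k$. Condition on the set of controls with $r<|\varepsilon_i-b_k^*|<\Delta$ and on all other observations. This set has at least $cn$ members with probability tending to one. The number $Z$ of its members with $\varepsilon_i>b_k^*$ is binomial, with success probability bounded away from zero and one. Thus each value of $Z$ has probability at most $C/\sqrt n$.

Up to a constant, $Q(\theta)=Q_0(\theta)-\omega_kZb_k$ on $\Theta$, where $Q_0$ is fixed by the conditioning. For an integer $l$, let $b_k(l)$ be the $k$th intercept of a minimizer of $Q_0-\omega_klb_k$. Comparing the criteria at consecutive integers shows that $b_k(l)$ is nondecreasing. It also shows that every $\theta$ in (A.9) satisfies

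$$b_k(Z-1)-\epsilon_n/\omega_k\le b_k\le b_k(Z+1)+\epsilon_n/\omega_k.$$

The range of $b_k(\cdot)$ has length at most $2r$, so

$$E\{b_k(Z+1)-b_k(Z-1)\}\le Cr/\sqrt n=o(1/m).$$

This proves (A.9).

*Step 5: the local minimizers.* Select $N$ strata that are $(-1)$-critical at $b^0$. By (A.8), in each of them $L_j(\cdot,\hat b)$ attains its minimum at an endpoint of the cell containing $u_j^0$. Replacing $\hat u_j$ by $u_j^0$ therefore increases $Q$ by at most $\sqrt m\varrho^2$. Doing so in all $N$ strata gives a point with value at most $Q(\hat\theta)+\epsilon_n$.

Divide $\Theta$ into $2^N$ closed regions by requiring $u_j\le u_j^0$ or $u_j\ge u_j^0$ in each selected stratum. The point just constructed belongs to every region. So a minimizer over any region has value at most $Q(\hat\theta)+\epsilon_n$, and by (A.9) its intercepts satisfy $\|b-b^0\|_\infty\le\eta/m$.

For such $b$, each selected $u_j^0$ is a strict local maximizer of $L_j(\cdot,b)$. The regional minimizer therefore lies on none of the dividing hyperplanes, and is a local minimizer of $Q$ on $\Theta$.

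These $2^N$ points are distinct. By Lemma A.3 they lie within $O_p(\sqrt{p/n})$ of $\theta^*$, and together with Step 1 this shows that they are interior. Since $N\ge c\sqrt{p^3/n}$, part (ii) follows. ∎

## References

Burke, J. V. and Ferris, M. C. (1995). A Gauss–Newton method for convex composite optimization. *Math. Programming* **71**, 179-194.

Caffarelli, L. A. and Cabré, X. (1995). *Fully Nonlinear Elliptic Equations*. American Mathematical Society.

Charisopoulos, V., Chen, Y., Davis, D., Díaz, M., Ding, L. and Drusvyatskiy, D. (2021). Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. *Found. Comput. Math.* **21**, 1505-1593.

Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26**, 513-534.

Duchi, J. C. and Ruan, F. (2019). Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval. *Inf. Inference* **8**, 471-529.

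Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Jiang, X., Jiang, J. and Song, X. (2012). Oracle model selection for nonlinear models based on weighted composite quantile regression. *Statist. Sinica* **22**. doi:10.5705/ss.2010.203.

Jittorntrum, K. and Osborne, M. R. (1980). Strong uniqueness and second order convergence in nonlinear discrete approximation. *Numer. Math.* **34**, 439-455.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33-50.

Koenker, R., Ng, P. and Portnoy, S. (1994). Quantile smoothing splines. *Biometrika* **81**, 673-680.

Koenker, R. and Park, B. J. (1996). An interior point algorithm for nonlinear quantile regression. *J. Econometrics* **71**, 265-283.

Li, Y. and Zhu, J. (2008). $L_1$-norm quantile regression. *J. Comput. Graph. Statist.* **17**, 163-185.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* **46**, 2747-2774.

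Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* **7**, 105-113.

Osborne, M. R. and Watson, G. A. (1971). On an algorithm for discrete nonlinear $L_1$ approximation. *Computer J.* **14**, 184-188.

Savin, O. (2007). Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* **32**, 557-578.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1-230.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, P., Díaz, M. and Jiang, L. (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

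Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* **36**, 1108-1126.
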